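\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bfseries\itshape #1:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\priv}{\theta^{priv}}
\newcommand{\Aprox}{\A_{\mathsf{prox}}}
\newcommand{\Aloc}{\A_{\mathsf{loc}}}

\begin{document}

\title{Differentially Private Empirical Risk Minimization:\\ One Algorithm and One Lower Bound}
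\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bassily, Smith and Thakurta determined, up to logarithmic factors, the excess risk of differentially private convex empirical risk minimization, and attained it in polynomial time. Their theorem covers four settings: privacy may be pure or approximate, and the losses may be convex or strongly convex. We give a short proof of the whole theorem that treats the four settings together.

The algorithm is stochastic gradient descent, interrupted $O(\log n)$ times to add noise. It makes fewer than $n^2$ subgradient queries, even under pure privacy. Its analysis consists of one recursion, which gives both privacy and accuracy, and one telescoping sum. The lower bounds all come from one lemma, proved by Laplace's rule of succession. The only results about privacy that we import are basic composition and group privacy.
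\end{abstract}

\section{Introduction}
\label{sec:intro}

How much accuracy must a convex optimization algorithm give up to protect the records that define its objective? Bassily, Smith and Thakurta~\cite{BST14} answered this question for Lipschitz losses on a bounded domain. In this paper we give a simpler proof of their answer.

\paragraph{Problem formulation.}
The input is a data set $\D=(d_1,\dots,d_n)$. Each record $d$ determines a convex loss $\ell(\cdot;d)$ on a compact convex set $\C\subset\re^p$. Write $\eL(\theta;\D)=\sum_i\ell(\theta;d_i)$, and let $\theta^*$ minimize it over $\C$. The \emph{excess risk} of an output $\priv\in\C$ is $\eL(\priv;\D)-\eL(\theta^*;\D)$.

\paragraph{Differential privacy.}
An algorithm $\A$ is $(\eps,\delta)$-differentially private~\cite{DMNS06,DR14} if $\Pr[\A(\D)\in E]\le e^\eps\Pr[\A(\D')\in E]+\delta$ for every event $E$ whenever $\D$ and $\D'$ differ in one record. Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.

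\paragraph{Setting Parameters.}
As in~\cite{BST14}, we rescale so that $\C$ has diameter $1$ and each loss is $1$-Lipschitz. The losses are $\Delta$-strongly convex for a known $\Delta\in[0,2]$, where $\Delta=0$ means ordinary convexity. For $\eps>0$ and $\delta\in[0,1]$, define
\begin{equation}
\tau=\min\{p,\ \ln(e/\delta)\},\qquad
\kappa=\frac{\sqrt{p\tau}}{\eps},\qquad
\risk(x)=\min\Big\{n,\ x,\ \frac{x^2}{n\Delta}\Big\},
\label{eq:params}
\end{equation}
with $1/0=\infty$. Under pure privacy, $\tau=p$ and $\kappa=p/\eps$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{$(\eps,0)$-DP}&\multicolumn{2}{c|}{$(\eps,\delta)$-DP, $\delta=o(1/n)$}\\
\hline
Losses&Upper bound&Lower bound&Upper bound&Lower bound\\
\hline\hline
Convex&$\dfrac p\eps$&$\dfrac p\eps$&$\dfrac{\sqrt p\,\log^2(n/\delta)}{\eps}$&$\dfrac{\sqrt p}{\eps}$\\
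\hline
Strongly convex&$\dfrac{p^2\log n}{n\Delta\eps^2}$&$\dfrac{p^2}{n\eps^2}$&$\dfrac{p\log^3(n/\delta)}{n\Delta\eps^2}$&$\dfrac{p}{n\eps^2}$\\
\hline
\end{tabular}
\caption{The theorem of~\cite{BST14}. Constants are omitted and each entry is capped at $n$. The algorithms run in polynomial time, and those for $\delta>0$ use $n^2$ subgradient queries. The lower bounds hold for smooth losses.}
\label{tab:bounds}
\end{table}

\subsection{Contributions}

We prove the following two theorems, which together contain Table~\ref{tab:bounds}.

\begin{thm}[Upper bound]
\label{thm:upper}
Let $0<\eps\le\tau$, a range that includes all $\eps\le1$. There is an $(\eps,\delta)$-differentially private algorithm with expected excess risk $O(\risk(\kappa))$. It uses fewer than $n^2$ subgradients of individual losses, $O(n^2)$ projections onto $\C$, and $O(pn^2)$ further operations.
\end{thm}

For pure privacy the risk bound extends to every $\eps>0$; see the note in Section~\ref{sec:local}. The lower bound concerns the smooth losses
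\begin{equation}
\ell(\theta;d)=\tfrac\Delta2\norm\theta^2-\ip\theta d,\qquad \theta,d\in\B,\quad 0\le\Delta\le1,
\label{eq:hard}
\end{equation}
where $\B$ is the unit ball. Passing to $\frac14\ell(2\theta;d)$ on $\frac12\B$ restores our normalization and leaves $\Delta$ unchanged.

\begin{thm}[Lower bound]
\label{thm:lower}
Let $c=1/216$, and let $s\in[1,p]$ satisfy $n\delta e^{s}\le c$. For every $(\eps,\delta)$-differentially private algorithm for the losses~\eqref{eq:hard}, some data set forces excess risk $\Omega\big(\risk(\sqrt{ps}/\eps)\big)$
\begin{enumerate}
\item with probability at least $1/2$, if $p\ge2c^{-2}\max\{1,\eps\}$;
\item with probability at least $1/20$ in every dimension, if $\eps\le1$.
\end{enumerate}
\end{thm}

The pure lower bounds in the table are the case $s=p$, and the approximate ones are the case $s=1$. If $\delta\le(600n)^{-2}$ we may take $s=\max\{1,\tau/2\}$, and then the two theorems match up to a constant factor. Our contribution is the proof, and we do not claim these sharper rates as new. The proof has three parts.

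\paragraph{Gradient descent.}
We first privately approximate the \emph{location} of a regularized minimizer, by running stochastic gradient descent and adding noise once. A one-step inequality bounds the distance between two runs. Comparing with a run on neighboring data gives privacy. Comparing with a run that stays at the minimizer gives accuracy. The noise is scaled to the number of times the most used record was actually drawn. Privacy therefore holds for every draw, and there is no failure probability to charge to $\delta$.

\paragraph{Localization.}
We repeat this step, centering a stronger regularizer at each noisy answer. The loss of the exact minimizer grows in each round by at most one regularization penalty, and these penalties form a geometric series. Strong convexity only shifts the regularization coefficients. The choice between pure and approximate privacy only affects the noise.

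\paragraph{Lower Bounds.}
We show that a private algorithm cannot find the \emph{direction} of the sum of its records. The data consist of $m$ random vectors, each repeated $k$ times. The same calculation gives the pure bound when $m=1$ and the approximate bound when $m$ is of order $\sqrt p$. An output in the wrong direction loses half of the optimal value, whatever $\Delta$ is.

\subsection{Other Related Work}

The upper bounds of~\cite{BST14} use three algorithms. These are noisy gradient descent, analyzed through subsampling and strong composition; the exponential mechanism, implemented by a log-concave sampler with multiplicative error; and a localization step preceding that mechanism. Later work improved the sampler for polytopes~\cite{MV21}, iterated the localization step~\cite{GTU22}, and obtained nearly optimal pure algorithms by post-processing noisy gradient descent~\cite{LWMW25}. These routes still rest on a sampling theorem or on strong composition.

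The closest work, and the simplest route we know to efficient pure algorithms, is iterated output perturbation. Output perturbation for risk minimization comes from~\cite{CMS11}. The iteration and its telescoping analysis, which we reuse in Section~\ref{sec:local}, are due to Feldman, Koren and Talwar~\cite{FKT20}, who studied population loss. For nonsmooth losses they rely on an inner solver that is accurate with high probability. Asi, Levy and Duchi~\cite{ALD21} gave a pure version. They treat the inner solver as a black box, incur logarithmic factors, and handle strong convexity by a second outer loop. The reduction to a distance guarantee is explicit in~\cite{ALT24,Lowy26}, and geometric privacy budgets appear in~\cite{KLL21,Lowy26}. Compared with this line of work, we need no high-probability or worst-case convergence guarantee and no second loop. The stability estimate in Section~\ref{sec:gd} adapts the monotonicity argument of Bassily, Feldman, Guzm\'an and Talwar~\cite{BFGT20}, and the mean-square convergence rate there is classical (see~\cite{RSS12}).

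The lower bounds of~\cite{BST14} reduce to one-way marginals, and then use packing~\cite{HT10} for pure privacy and robust fingerprinting codes~\cite{BUV14} for approximate privacy. The codes can be replaced by a fingerprinting lemma proved through integration by parts~\cite{DSSUV15,BSU17,SU17}. Our identity~\eqref{eq:laplace} is a form of that lemma. Arguing through the posterior follows Narayanan~\cite{Nar23}, and repeating records to interpolate between the two kinds of privacy is due to Steinke and Ullman~\cite{SU16}. We apply these ideas directly to the direction of the output. This removes the packing, the reduction from marginals, and the separate treatment of linear and quadratic losses.

\subsection{Additional Definitions}

All norms are Euclidean. We use the following standard definitions and facts.
\begin{itemize}
\item A vector $g$ is a subgradient of $\phi:\C\to\re$ at $w$ if $\phi(y)\ge\phi(w)+\ip g{y-w}$ for all $y\in\C$. Adding two such inequalities gives \emph{monotonicity}: subgradients $g,g'$ at $w,w'$ satisfy $\ip{g-g'}{w-w'}\ge0$. The projection $\Pi_\C$ onto $\C$ is $1$-Lipschitz.
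\item A deterministic oracle returns a subgradient $\nabla\ell(w;d)$ of norm at most $1$. Strong convexity means that the subgradient inequality for $\ell(\cdot;d)$ holds with $\frac\Delta2\norm{y-w}^2$ added on the right. Arithmetic on reals and draws of standard scalar random variables have unit cost.
\item \emph{Basic composition}~\cite{DR14}: running $(\eps_j,\delta_j)$-private algorithms in sequence, each given the earlier outputs, is $(\sum_j\eps_j,\sum_j\delta_j)$-private. \emph{Group privacy}, which follows by iterating the definition: for data sets differing in at most $k$ records, the privacy inequality holds with parameters $(k\eps,\ ke^{(k-1)\eps}\delta)$.
\end{itemize}

\subsection{Organization of this Paper}

Section~\ref{sec:gd} analyzes one round of the algorithm. Section~\ref{sec:local} combines the rounds and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower}, which can be read independently, proves Theorem~\ref{thm:lower}.

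\section{Gradient Descent and a Private Proximal Step}
\label{sec:gd}

In this section and the next, $\eps\le\tau$, so $\kappa\ge1$. We write $f=\frac1n\eL(\cdot;\D)$. We begin by recalling the usual Laplace and Gaussian noise distributions.

\begin{lem}[Noise]
\label{lem:noise}
One can sample in time $O(p)$ a vector $Z\in\re^p$ such that $\E\norm Z^2\le4\kappa^2$ and $\Pr[Z\in E]\le e^\eps\Pr[Z+v\in E]+\delta$ for all events $E$ and all $v$ with $\norm v\le1$.
\end{lem}

\begin{proof}
If $\tau=p$, give $Z$ density proportional to $e^{-\eps\norm z}$. A shift by $v$ changes the density by a factor of at most $e^\eps$. The direction of $Z$ is uniform, and its length has a Gamma distribution with second moment $p(p+1)/\eps^2$.

Otherwise let $Z\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma^2=4\tau/\eps^2$. The log-ratio of the densities of $Z$ and $Z+v$, evaluated at $Z$, is distributed as $\mathcal N(\rho,2\rho)$, where $\rho=\norm v^2/(2\sigma^2)\le\eps^2/(8\tau)\le\eps/8$. It exceeds $\eps$ with probability at most $e^{-(7\eps/8)^2/(4\rho)}\le e^{-\tau}\le\delta$.
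\end{proof}

Given a center $x\in\C$ and $\lambda>0$, Algorithm~\ref{alg:prox} approximates the point
\begin{equation}
y=\arg\min_{\theta\in\C}\ f(\theta)+\tfrac{\lambda-\Delta}2\norm{\theta-x}^2.
\label{eq:prox}
\end{equation}
Put $\phi(w;d)=\ell(w;d)-\frac\Delta2\norm{w-x}^2$. By strong convexity, $\phi(\cdot;d)$ is convex and has the subgradient
\[
g(w;d)=\nabla\ell(w;d)-\Delta(w-x),\qquad\text{where }\norm{g(w;d)}\le1+\Delta\le3 .
\]
Let $\bar\phi$ and $\bar g$ denote averages over $\D$. The objective in~\eqref{eq:prox} equals $\bar\phi(\theta)+\frac\lambda2\norm{\theta-x}^2$.

\begin{algorithm}[htb]
\caption{$\Aprox$: Private Proximal Step}
\label{alg:prox}
\begin{algorithmic}[1]
\REQUIRE Data set $\D$, center $x\in\C$, coefficient $\lambda>0$, number of steps $1\le T\le n^2$, parameters $(\eps,\delta)$.
\STATE Draw $i_1,\dots,i_T$ independently and uniformly from $[n]$. Let $N$ be the largest number of times that any index occurs. Set $w_0=x$.
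\FOR{$t=1$ to $T$}
\STATE $w_t=\Pi_\C\Big(\frac{t-1}t\,w_{t-1}+\frac1t\big(x-g_t/\lambda\big)\Big)$, where $g_t=g(w_{t-1};d_{i_t})$.
\ENDFOR
\STATE Output $\hat y=\Pi_\C\Big(w_T+\frac{6(\sqrt T+N)}{\lambda T}\,Z\Big)$, with $Z$ drawn independently as in Lemma~\ref{lem:noise}.
\end{algorithmic}
\end{algorithm}

Suppose that two sequences $w_t,w'_t$ obey the update rule, driven by any vectors $g_t,g'_t$ of norm at most $3$. Put $a_t=\frac{\lambda t}6\norm{w_t-w'_t}$, so that $a_0=0$. Since $\Pi_\C$ is $1$-Lipschitz,
\[
a_t\le\Big\|\tfrac{\lambda(t-1)}6(w_{t-1}-w'_{t-1})-\tfrac16(g_t-g'_t)\Big\|.
\]
The first vector on the right has norm $a_{t-1}$, and the second has norm at most $1$. Hence $a_t\le a_{t-1}+1$, and
\begin{equation}
a_t^2\le a_{t-1}^2+1-\tfrac{\lambda(t-1)}{18}\ip{g_t-g'_t}{w_{t-1}-w'_{t-1}}.
\label{eq:rec}
\end{equation}

\begin{thm}[Privacy guarantee]
\label{thm:proxpriv}
$\Aprox$ is $(\eps,\delta)$-differentially private.
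\end{thm}

\begin{proof}
Fix the indices $i_1,\dots,i_T$, and let $w_t,w'_t$ be the runs on two neighboring data sets. Let $M_t$ count the steps up to $t$ that use the changed record. We claim that $a_t\le\sqrt t+M_t$. A step that uses the changed record increases $a_t$ by at most $1$. At any other step, the inner product in~\eqref{eq:rec} is nonnegative by monotonicity, so by induction $a_t^2\le(\sqrt{t-1}+M_t)^2+1\le(\sqrt t+M_t)^2$.

Thus $\norm{w_T-w'_T}\le6(\sqrt T+N)/(\lambda T)$. Lemma~\ref{lem:noise} now gives the privacy inequality for these indices. Their distribution does not depend on the data, so we may average over them.
\end{proof}

\begin{thm}[Utility guarantee]
\label{thm:proxutil}
The output of $\Aprox$ satisfies $\big(\E\norm{\hat y-y}^2\big)^{1/2}\le42\,\kappa/(\lambda\sqrt T)$.
\end{thm}

\begin{proof}
The optimality condition for~\eqref{eq:prox} says that $g^*=\lambda(x-y)$ is a subgradient of $\bar\phi$ at $y$. Hence $\ip{\bar g(w)-g^*}{w-y}\ge0$ for all $w\in\C$. Taking $w=x$ gives $\norm{g^*}^2\le\ip{\bar g(x)}{g^*}$, so $\norm{g^*}\le3$.

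The constant sequence $w'_t=y$ obeys the update rule with $g'_t=g^*$. Since $\E[g_t\mid w_{t-1}]=\bar g(w_{t-1})$, the inner product in~\eqref{eq:rec} has nonnegative mean. Therefore $\E a_T^2\le T$, that is, $(\E\norm{w_T-y}^2)^{1/2}\le6/(\lambda\sqrt T)$.

It remains to bound the noise. If index $i$ occurs $N_i$ times, then $N\le T/n+\big(\sum_i(N_i-T/n)^2\big)^{1/2}$. Here $T/n\le\sqrt T$, and the sum has mean $\sum_i\operatorname{Var}N_i\le T$. So $(\E N^2)^{1/2}\le2\sqrt T$, and the added noise has root-mean-square length at most $\frac{6\cdot3\sqrt T}{\lambda T}\cdot2\kappa=36\kappa/(\lambda\sqrt T)$. Add the two bounds and use $\kappa\ge1$. The last projection does not increase the distance to $y$.
\end{proof}

\section{Localization and Optimal Private Optimization}
\label{sec:local}

We now prove Theorem~\ref{thm:upper}. Every point of $\C$ has excess risk at most $n$. This accounts for the first term of $\risk$ and settles the case $n=1$, so assume $n\ge2$.

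\begin{algorithm}[htb]
\caption{$\Aloc$: Private Empirical Risk Minimization}
\label{alg:loc}
\begin{algorithmic}[1]
\REQUIRE Data set $\D$, strong convexity $\Delta\ge0$, parameters $(\eps,\delta)$.
\STATE Set $\alpha=\kappa/n$ and $J=\lceil\log_2n\rceil$. Fix any $x_0\in\C$.
\FOR{$j=1$ to $J$}
\STATE Set $\lambda_j=32^{j-1}\max\{\Delta,\alpha\}$ and $T_j=\lfloor n^2/2^j\rfloor$.
\STATE $x_j=\Aprox\big(\D,\ x_{j-1},\ \lambda_j,\ T_j,\ (\eps/2^j,\delta/2^j)\big)$.
\ENDFOR
\STATE Output $\priv=x_J$.
\end{algorithmic}
\end{algorithm}

The algorithm is $(\eps,\delta)$-differentially private by Theorem~\ref{thm:proxpriv} and basic composition. Its cost is as claimed because $\sum_jT_j<n^2$.

\begin{thm}[Utility guarantee]
\label{thm:locutil}
The expected excess risk of $\Aloc$ is $O\big(\min\{\kappa,\ \kappa^2/(n\Delta)\}\big)$.
\end{thm}

\begin{proof}
Let $y_j$ be the exact minimizer~\eqref{eq:prox} in round $j$. Dividing $\delta$ by $2^j$ raises $\tau$ to at most $\tau+j\le2^j\tau$, so the value of $\kappa^2$ in round $j$ is at most $8^j\kappa^2$. Also $T_j\ge n^2/2^{j+1}$, because $2^J\le n^2$. Theorem~\ref{thm:proxutil}, applied conditionally on $x_{j-1}$, gives
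\[
r_j:=\big(\E\norm{x_j-y_j}^2\big)^{1/2}\le60\cdot4^j\alpha/\lambda_j .
\]
Compare $y_1$ with $\theta^*$ in the objective of round $1$, and $y_{j+1}$ with $y_j$ in the objective of round $j+1$. The regularizers are nonnegative and $f$ is $1$-Lipschitz, so
\begin{align*}
f(y_1)-f(\theta^*)&\le\tfrac12(\lambda_1-\Delta),\\
f(y_{j+1})-f(y_j)&\le\tfrac12\lambda_{j+1}\norm{y_j-x_j}^2\qquad(1\le j<J),\\
f(x_J)-f(y_J)&\le\norm{x_J-y_J}.
\end{align*}
Adding these and taking expectations,
\[
\E f(x_J)-f(\theta^*)\le\tfrac12(\lambda_1-\Delta)+16\sum_{j<J}\lambda_jr_j^2+r_J .
\]
Each of the three terms is $O(\alpha^2/\lambda_1)$. The first is zero unless $\lambda_1=\alpha$, and then it is at most $\alpha/2$. In the second, $\lambda_jr_j^2=O(2^{-j}\alpha^2/\lambda_1)$. The third is $O(8^{-J}\alpha/\lambda_1)$, and $8^{-J}\le1/n\le\alpha$. Finally, $n\alpha^2/\lambda_1=\min\{\kappa,\kappa^2/(n\Delta)\}$.
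\end{proof}

\mypar{Note} For pure privacy with $\eps>p$, repeat each record $q=\lceil\eps/p\rceil$ times and run $\Aloc$ with parameter $\eps/q$. The result is $(\eps,0)$-private by group privacy. This multiplies $n$, $\kappa$ and $\eL$ by $q$, so the expected excess risk on the original data is again $O(\risk(p/\eps))$. The number of queries is less than $q^2n^2$.

\section{Lower Bounds on Excess Risk}
\label{sec:lower}

In this section records lie in $\B$, $S=\sum_id_i$ denotes their sum, and $c=1/216$.

\begin{lem}[The direction of a sum]
\label{lem:direction}
Let $s\ge1$ satisfy $n\delta e^s\le c$ and $s+\eps\le c^2p$. For every $(\eps,\delta)$-differentially private algorithm with output $u\in\B$, there is a data set on which
\[
\norm S=\Omega\big(\min\{n,\sqrt{ps}/\eps\}\big)\qquad\text{and}\qquad\E|\ip uS|\le\tfrac14\norm S .
\]
\end{lem}

\begin{proof}
Set
\[
b=s+\eps,\qquad k=\min\{n,\lceil s/\eps\rceil\},\qquad m=\big\lfloor\min\{n/k,\ c\sqrt{p/b}\}\big\rfloor\ge1 .
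\]
Then $k\eps\le b$ and $mk\le n$. Either $k=n$ or $k\ge b/(2\eps)$, so $mk=\Omega(\min\{n,\sqrt{ps}/\eps\})$.

Draw $\mu$ uniformly from the cube $[-1/\sqrt p,1/\sqrt p]^p$. Given $\mu$, draw independent vertices $v_1,\dots,v_m$ of this cube, each with independent coordinates and mean $\mu$. The data set contains $k$ copies of each $v_i$ and is padded with zeros. Thus $S=kV$, where $V=\sum_iv_i$. Since $\norm\mu\le1$,
\begin{equation}
\E\norm V\ge\E\ip V\mu=m\,\E\norm\mu^2=m/3 .
\label{eq:long}
\end{equation}

Laplace's rule of succession says that a uniformly distributed coin bias has conditional mean $(h+1)/(m+2)$ given $m$ tosses with $h$ heads. Applied to each coordinate, it gives $\E[\mu\mid v_1,\dots,v_m]=V/(m+2)$. The algorithm sees only the data, so conditioning also on $u$ does not change this mean. Writing $X_i=\ip u{v_i-\mu}$, we obtain
\begin{equation}
\E\Big[\sum_iX_i\ \Big|\ u,v_1,\dots,v_m\Big]=\frac2{m+2}\,\ip uV .
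\label{eq:laplace}
\end{equation}

Privacy keeps each $X_i$ small. Let $u'$ be the output when the $k$ copies of $v_i$ are replaced by a fixed vertex. Given $\mu$, the vectors $u'$ and $v_i$ are independent. Hoeffding's inequality therefore gives $\Pr[|\ip{u'}{v_i-\mu}|>r]\le2e^{-pr^2/2}$. Applying group privacy for fixed $\mu,v_1,\dots,v_m$ and then averaging,
\[
\Pr[|X_i|>r]\le2e^{\,b-pr^2/2}+ke^s\delta .
\]
For $r\ge r_0=\sqrt{2b/p}$, the first term is at most $2e^{-p(r-r_0)^2/2}$. Since $|X_i|\le2$ and $b\ge1$, integration gives
\begin{equation}
\E|X_i|\le\sqrt{2b/p}+\sqrt{2\pi/p}+2ke^s\delta\le4\sqrt{b/p}+2ke^s\delta\le6c/m .
\label{eq:small}
\end{equation}

By Jensen's inequality, \eqref{eq:laplace} and~\eqref{eq:small} yield $\E|\ip uV|\le\frac{m+2}2\cdot6c\le9cm=m/24$. Together with~\eqref{eq:long}, this shows that
\[
\E\big[\,\norm S-4|\ip uS|\,\big]\ge mk/6 .
\]
The same inequality holds for some fixed data set, with the expectation only over $u$. That data set satisfies both conclusions.
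\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the losses~\eqref{eq:hard}, $-\eL(\theta;\D)=\ip\theta S-\frac{n\Delta}2\norm\theta^2$. When $S\ne0$, its maximum over $\B$ is
\[
G=\max_{0\le r\le1}\Big(r\norm S-\frac{n\Delta}2r^2\Big)\ge\frac12\min\Big\{\norm S,\frac{\norm S^2}{n\Delta}\Big\},
\]
as one sees by taking $r=\min\{1,\norm S/(n\Delta)\}$. Call $\theta$ \emph{misaligned} if $\ip\theta S\le\frac12\norm\theta\norm S$. Such a point has $-\eL(\theta;\D)\le G/2$, so its excess risk is at least $G/2$. Since $\Delta\le1$, this is $\Omega(\risk(\sqrt{ps}/\eps))$ whenever $\norm S=\Omega(\min\{n,\sqrt{ps}/\eps\})$. It suffices to find a data set with such a sum on which $\priv$ is misaligned with the stated probability.

For Part 1, replace $s$ by $\min\{s,c^2p/2\}$. This changes $s$ by at most a constant factor, and the hypotheses of Lemma~\ref{lem:direction} now hold. Apply the lemma to $u=\priv/\norm{\priv}$, with $u=0$ if $\priv=0$. By Markov's inequality, $\priv$ is misaligned with probability at least $1/2$.

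For Part 2, only $p<2c^{-2}$ remains, and then $\sqrt{ps}=O(1)$. Fix a unit vector $v$. Let $\D_\pm$ contain $\min\{n,\lceil1/\eps\rceil\}$ copies of $\pm v$, padded with zeros. If $\ip{\priv}v\le0$ has probability at least $1/2$ on $\D_+$, use $\D_+$. Otherwise, by group privacy, $\ip{\priv}v>0$ has probability at least $(1/2-c)/e^2>1/20$ on $\D_-$, so use $\D_-$.
\end{proof}

\mypar{Note (1)} We also recover the particular instances of~\cite{BST14}. Their losses are the cases $\Delta=0$ and $\Delta=1$ of~\eqref{eq:hard}, up to an additive constant, and their records are all vertices of the cube. To use only vertices in Lemma~\ref{lem:direction}, pad with pairs of opposite vertices and fill any leftover position with an independent uniform vertex $z$. We still have $\E\norm S\ge\E\ip S\mu=mk/3$ and $\E|\ip uV|\le m/24$. The proof of~\eqref{eq:small}, with $z$ in place of $v_i-\mu$, gives $\E|\ip uz|\le6c$. Hence $\E[\norm S-4|\ip uS|]\ge mk/6-24c\ge mk/18$, and the lemma follows as before.

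\mypar{Note (2)} The statements in~\cite{BST14} do not display a condition like the one in Part~1, but their packing argument also needs $p$ and $p/\eps$ to be large enough. Some condition is necessary. For $n=p=1$ and a record in $\{\pm1\}$, randomized response returns the exact minimizer with probability $e^\eps/(1+e^\eps)>1/2$.

\end{document}
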